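# A sharp dropout threshold for one-upload differentially private federated learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Differential privacy; Client dropout; Adaptive perturbation; Secret sharing

## Abstract

Lightweight privacy schemes for federated learning aim to avoid accuracy loss, to dispense with a clipping bound, and to survive dropouts without a recovery round. We determine when these aims are compatible with differential privacy. Each of $K$ clients uploads one message, computed with arbitrary pre-distributed keys, and drops out independently with probability $p$. The full set of messages must be $(\epsilon,\delta)$-private against a computationally unbounded server, where $\delta=o(1/K)$ is not exponentially small. The answer is governed by

$$\beta^*=\frac{p}{(1-p)(e^\epsilon-1)}.$$

A value of any length that is shared by a fraction $\beta>\beta^*$ of the clients can be recovered exactly, in polynomial time, from $O(\log(1/\delta))$ non-colluding clients. For $\beta\le\beta^*$, no protocol recovers values longer than $O(K)$ bits. For $\beta<\beta^*$ we compute the exact capacity under zero-out adjacency.

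Two consequences follow. First, for i.i.d. data over finite alphabets, with no limit on local dataset size or computation, the model has a phase transition at $p=1-e^{-\epsilon}$. Below it, $O(\log(1/\delta))$ clients can approximately simulate any differentially private curator. At or above it, every protocol can be approximately simulated by $O(K)$ clients with pure local privacy and no keys. Second, if one number of clients must serve every dynamic range, the optimal aggregation error in fixed dimension tends to exactly $\min\{1,\beta^*\}$ times the largest update norm.

## 1. Introduction

Federated learning (FL) trains a model from updates that clients compute on their own data [2]. The updates reveal information about the data and must be protected. Liu et al. [1] argue that a scheme for small devices should meet four **requirements** together: it should preserve accuracy, tolerate dropouts, protect privacy, and need no extra communication. Their clients add noise proportional to the update, with no clipping bound, and redraw noise that points in a harmful direction. The noise is expected to average out at the server. They test privacy against specific attacks and do not claim differential privacy (DP).

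We ask whether any scheme can meet these requirements when privacy means DP. The two standard models give opposite answers. A trusted curator with $(\epsilon,\delta)$-DP can release exactly any value that $O(\log(1/\delta)/\epsilon)$ clients share, however long it is [11]. This ability underlies private estimation without a range bound [20] and learning from a number of clients that does not depend on the model size [15]. Clients who randomize independently cannot do this: their number must grow linearly with the length of the value [12].

Clients who hold correlated keys and upload once lie between these models. We show that their position is decided by a comparison between the dropout probability $p$ and the privacy budget $\epsilon$. The relevant quantity is

$$\beta^*=\frac{p}{(1-p)(e^\epsilon-1)}.\tag{1}$$

Note that $\beta^*<1$ exactly when $p<1-e^{-\epsilon}$.

All results concern one upload per client, independent dropouts, and information-theoretic privacy of the full set of messages. The lower bounds need $\delta=o(1/K)$, and they place no restriction on keys, encoders, message lengths or decoders. Our **contribution** has three parts.

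- **The threshold and the capacity.** A value shared by a fraction $\beta$ of the clients can be recovered from an arbitrarily large alphabet if and only if $\beta>\beta^*$. For $\beta<\beta^*$ we find the optimal number of recoverable nats per client under zero-out adjacency (Theorem 1). For $\beta>\beta^*$ we give a polynomial-time scheme for clients who do not collude with the server (Theorem 2).
- **A phase transition for statistical tasks.** Suppose that the data are i.i.d., the alphabets are finite, and cost is measured only by the number of clients. For $p<1-e^{-\epsilon}$, one-upload protocols can simulate a curator with approximate DP. For $p\ge1-e^{-\epsilon}$, they gain at most a constant factor over pure local DP (Theorem 3). Both simulations use exponentially large local datasets.
- **The cost of removing the clipping bound.** In fixed dimension, if the number of clients may not grow with the dynamic range of the updates, the best relative error tends to $\min\{1,\beta^*\}$ (Theorem 4). Averaging over more clients does not remove this error.

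Section 2 reviews related work, and Section 3 defines the model. Section 4 describes two schemes. Section 5 states the theorems, Section 6 evaluates the threshold, and Section 7 concludes. The proofs are in the appendices.

We use the following **notation**:

- $[K]=\{1,\dots,K\}$, $\|\cdot\|$ is the $\ell_2$ norm, and $\log$ is the natural logarithm.
- $\mathrm{TV}$ is total variation distance, which is half the distance $\|\cdot\|_1$.
- $\mathrm{KL}$ is relative entropy, and $\mathrm{kl}(q\|q')=\mathrm{KL}(\mathrm{Bern}(q)\|\mathrm{Bern}(q'))$.
- Implicit constants may depend on $\epsilon$, $p$ and $\beta$.

## 2. Preliminary and related work

### 2.1. One-upload federated learning

Client $k\in[K]$ holds an input $x_k$, such as a model update or a dataset. The input set $\mathcal X$ contains a null input $0$. A *one-upload protocol* has three steps.

1. **Setup.** A dealer draws keys $(r_0,r_1,\dots,r_K)$ from any joint distribution that does not depend on the inputs. The server receives $M_0=r_0$ and client $k$ receives $r_k$. The keys include all public and private randomness.
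2. **Upload.** Client $k$ computes a message $M_k$ from $(x_k,r_k)$. It belongs to the surviving set $S$ with probability $1-p$, independently of everything else.
3. **Aggregation.** The server outputs a function of its *view* $(S,M_S)$, where $M_S=(M_0,(M_k)_{k\in S})$.

The protocol is *local* if the keys consist of public randomness and independent private coins.

### 2.2. Privacy-preserving aggregation

**Correlated masks.** Secure aggregation repairs dropouts through further rounds [4]. Chan et al. [5] tolerate failures without interaction, at the price of more noise. Vithana et al. [6] optimize correlated Gaussian noise for one-round mean estimation with dropouts. Pathegama et al. [7] show that correlated noise can approach the optimal central cost. These works treat sums of bounded inputs.

**Threshold reporting.** STAR [8] uses Shamir sharing [9] to disclose a value only when enough clients hold it. It reveals which reports share a value, so it is not DP for identified clients. Our second scheme starts from the same idea and hides this pattern.

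**Central and local DP.** Thresholded histograms [11] give a curator an error that does not depend on the alphabet size. The local model has no such mechanism [12], and there $\delta$ brings essentially no benefit [13]. Ghazi et al. [15] study clients with large datasets. They show that $O(\log(1/\delta)/\epsilon)$ clients suffice for any privately learnable class with a curator. Under pure local DP, the number is governed by the representation dimension. Theorem 3 finds the dropout rate at which one regime gives way to the other. Its reduction to agreement among clients follows [15,16], with a max-information bound in the spirit of [17].

**Adaptive noise.** Adaptive clipping tracks the update norm over several rounds [18]. The relative Gaussian mechanism [19] makes norm-dependent noise private under a relative sensitivity assumption. Karwa and Vadhan [20] locate an unknown scale with a thresholded histogram, an idea that we use in Theorem 4.

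To our knowledge, the threshold (1) and the capacity below it have not appeared before.

## 3. Problem setup

### 3.1. Threat model

As in [1], the adversary is an honest-but-curious server or an eavesdropper. It may see every message, including those that arrive too late to be used. Privacy is therefore required of $M=(M_0,\dots,M_K)$, as in [6]. A protocol is $(\epsilon,\delta)$-*private* if

$$\Pr_x[M\in E]\le e^\epsilon\Pr_{x'}[M\in E]+\delta\tag{2}$$

for all events $E$ and all adjacent input vectors $x,x'$. We use two standard adjacency relations.

- **Replacement.** The vectors differ in one entry.
- **Zero-out.** The vectors differ in one entry, and that entry is null in one of them.

Replacement privacy implies zero-out privacy, with any fixed input serving as the null. Our lower bounds assume only zero-out privacy.

### 3.2. Design goals

Even a curator cannot privately release the exact mean of arbitrary updates. We study three meanings of preserved accuracy that remain possible.

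- **Lossless recovery.** In $\beta$-*recovery*, the server outputs a list. The list must contain every nonnull value held by at least $\beta K$ clients, and only values that some client holds. The failure probability is the maximum over input vectors.
- **Learning as well as a curator.** The clients hold i.i.d. samples from an unknown distribution. The output should have nearly the same law as that of a given central algorithm.
- **No clipping bound.** The error in the mean update should be a small multiple of the largest update norm, at every scale.

## 4. Our approach

### 4.1. Overview

The lower bounds rest on one observation. Run the protocol with all inputs null. By choosing which messages to discard, one can make the rest look like a real execution on other inputs.

Changing a client's input from null to $v$ raises the likelihood of the messages by a factor of at most $e^\epsilon$, apart from an error $\delta$. If the change is made with probability $\beta$, the factor is at most $1+\beta(e^\epsilon-1)$. We imitate the change by keeping the message with probability $1-p$ times the likelihood ratio. This probability lies between

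$$q_-=(1-p)\bigl(1-\beta(1-e^{-\epsilon})\bigr)\quad\text{and}\quad q_+=(1-p)\bigl(1+\beta(e^\epsilon-1)\bigr).\tag{3}$$

We have $q_+\le1$ exactly when $\beta\le\beta^*$. In that case everything the server learns can be conveyed by the $K$ bits that describe $S$.

Rejection sampling from a null input is a known tool for independent local randomizers [12–14]. With correlated keys, a rejected message cannot be redrawn. Here the rejection is presented as a dropout.

The schemes reverse this reasoning. Every value receives about $aK$ false endorsements, and the setup prevents that number from being much larger. A value held by a fraction $\beta$ of the clients has about $aq_+K$ surviving endorsements. It stands out from all unheld values as soon as $q_+>1$.

### 4.2. Filtered randomized response

The first scheme uses the unary encoding of RAPPOR [21]. As in [1], unfavorable noise is redrawn. Here the dealer applies the filter across clients, before any input is known.

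**Algorithm 1.** *Parameters:* a finite alphabet $\mathcal X$, $a=1/(1+e^\epsilon)$, and a tolerance $\eta>0$.

1. Independently for each nonnull $v$, the dealer draws a column of $K$ independent $\mathrm{Bern}(a)$ bits. It redraws the column until its sum is within $\eta K$ of $aK$. Client $k$ receives row $k$.
2. If $x_k\ne0$, client $k$ replaces its bit in column $x_k$ by a fresh $\mathrm{Bern}(1-a)$ bit. Every client uploads its row.
3. The server lists $v$ if the surviving part of column $v$ has at least $(aq_+-\eta)K$ ones and at most $((1-a)q_-+\eta)K$ zeros.

### 4.3. Secret sharing with decoys

Algorithm 1 sends one bit for each possible value. The second scheme uses short messages. Most clients act as decoys and send a random vector, which is arranged to be a valid Shamir share of many values at once.

Let $\beta^*<\beta\le1$. Choose $0<\kappa<e^\epsilon-1$ and $\zeta>0$ such that

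$$\tau:=1+2\zeta\kappa<(1-p)(1+\beta\kappa).$$

This implies $\zeta<\beta$. Put $g=\lfloor1/\zeta\rfloor+1$. Choose a power of two $a\le1/2$ so small that $\lambda=\kappa a$ satisfies

$$\kappa\le(e^\epsilon-1)(1-\lambda)(1-a)^g,\qquad \tau<(1-p)(1-\lambda+\beta\kappa).\tag{4}$$

Set $t=\lfloor\tau aK\rfloor$.

Let $\mathbb F$ be the smallest field of characteristic two with more than $K$ elements, and identify the clients with distinct nonzero elements of $\mathbb F$. Identify the $\ell$-bit inputs with distinct nonzero elements of the smallest extension field $\mathbb L$ of $\mathbb F$ that is large enough. Messages lie in the $\mathbb F$-vector space $\mathbb M=\mathbb L^{2g}\times\mathbb F^{2K}$. The last $2K$ coordinates form the *tag*. Define

$$\phi(v)=(1,v,\dots,v^{2g-1};\,0,\dots,0)\in\mathbb M.$$

**Algorithm 2.**

1. The clients share the following key, which the server does not receive.
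   - A set $A$ of active clients, containing each client independently with probability $\lambda$.
   - Independent uniform vectors $U_k\in\mathbb M$ for $k\notin A$.
   - Independently for each value $v$, a set $T(v)$ containing each $k\notin A$ independently with probability $a$.
   - Independently for each $v$, a uniform polynomial $F_v$ of degree at most $t$ with coefficients in $\mathbb M$, subject to $F_v(0)=\phi(v)$ and $F_v(k)=U_k$ for $k\in T(v)$. The conditions on $T(v)$ are omitted if $|T(v)|>t$.
2. Client $k$ uploads $F_{x_k}(k)$ if $k\in A$, and $U_k$ otherwise.
3. The server computes a basis of $\mathcal Y=\{y\in\mathbb F^S:\sum_ky_k\,\mathrm{tag}(M_k)=0\}$. For each basis vector $y$, it writes $\sum_ky_kM_k$ as a linear combination of at most $g$ vectors $\phi(v)$, if this is possible. It lists the values that have nonzero coefficients.

Appendix C shows how to store the key compactly.

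## 5. Theoretical analysis

### 5.1. Assumptions

**Assumption 1.** The parameters $\epsilon>0$ and $p\in(0,1)$ are fixed. Protocols are one-upload protocols, and privacy means (2).

**Assumption 2.** The sequence $\delta=\delta_K$ satisfies $K\delta_K\to0$ and $\log(1/\delta_K)=o(K)$.

Assumption 1 holds throughout. Assumption 2 is used in Theorems 1 and 4, and it covers choices such as $\delta_K=K^{-2}$.

### 5.2. The threshold

For $0<\beta\le\min\{1,\beta^*\}$, define

$$C(\beta)=\frac{\mathrm{kl}(q_+\|1-p)+e^\epsilon\,\mathrm{kl}(q_-\|1-p)}{1+e^\epsilon}.\tag{5}$$

Let $\mathrm{View}_\beta(x)$ be the law of $(S,M_S)$ when each client independently uses $x_k$ with probability $\beta$ and the null input otherwise.

**Lemma 1.** *Let a protocol be $(\epsilon,\delta)$-private under zero-out adjacency, and let $0<\beta\le\min\{1,\beta^*\}$. Generate $M$ with all inputs null. For every $x\in\mathcal X^K$ there is a conditional distribution $\pi_x(\cdot\mid M)$ on subsets of $[K]$ with the following properties.*

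*(i) If $S\sim\pi_x(\cdot\mid M)$, the law of $(S,M_S)$ is within total variation $2K\delta$ of $\mathrm{View}_\beta(x)$.*

*(ii) $\mathbb E\,\mathrm{KL}\bigl(\pi_x(\cdot\mid M)\,\|\,\mathrm{Bern}(1-p)^K\bigr)\le K\bigl(C(\beta)+O(K\delta)\bigr)$.*

*Consequently, if $x^1,\dots,x^N$ are input vectors and every view lies in at most $J$ of the events $E_1,\dots,E_N$, then*

$$\frac1N\sum_{i=1}^N\mathrm{View}_\beta(x^i)(E_i)\le\frac{J2^K}{N}+2K\delta.\tag{6}$$

**Proof.** See Appendix A.

Call a rate $\rho$ *achievable* if there are protocols for $\beta$-recovery with $|\mathcal X|=\lceil e^{\rho K}\rceil$ that are $(\epsilon,\delta_K)$-private under zero-out adjacency and whose failure probability tends to zero. The *capacity* is the supremum of the achievable rates.

**Theorem 1.** *Let Assumption 2 hold and let $\beta\in(0,1]$. The capacity of $\beta$-recovery equals $C(\beta)$ if $\beta<\beta^*$. It is at most $\log2$ if $\beta=\beta^*$, and infinite if $\beta>\beta^*$. For $\beta\ne\beta^*$, Algorithm 1 achieves every rate below the capacity, and it protects each client even if the server holds all other clients' keys.*

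**Proof.** See Appendix B.

**Remark 1.** Expression (5) is the mutual information between two bits, so $C(\beta)\le\log2$. The capacity therefore jumps from at most one bit per client to infinity.

**Theorem 2.** *Let $\beta^*<\beta\le1$. There are $\zeta,c,K_0>0$, depending only on $(\epsilon,p,\beta)$, such that Algorithm 2 has the following properties for all $K\ge K_0$ and all input lengths $\ell$.*

*(i) It is $(\epsilon,e^{-cK})$-private under replacement adjacency.*

*(ii) With probability at least $1-e^{-cK}$, its list contains every value held by at least $\beta K$ clients and no value held by fewer than $\zeta K$ clients.*

*(iii) Each message has $O(\ell+K\log K)$ bits. The key length and the expected running times are polynomial in $K$ and $\ell$.*

**Proof.** See Appendix C.

**Remark 2.** The threshold is thus the same for both adjacency relations, and it can be approached in polynomial time. Algorithm 2 needs its common key to remain hidden from the server, so it does not tolerate collusion.

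### 5.3. A phase transition for learning

Now let each client's input be a dataset of i.i.d. samples from an unknown distribution $Q$ on a finite set $\mathcal Z$. Privacy protects a client's whole dataset and must hold for all datasets.

One procedure *simulates* another with error $\eta$ if their output laws are within total variation $\eta$ for every $Q$. The simulating protocol may choose the size of its local datasets, independently of $Q$. Its running time is unrestricted.

**Theorem 3.** *Let $\eta\in(0,1/2)$. The implicit constants below depend only on $\epsilon$ and $p$.*

*(a) Suppose $p<1-e^{-\epsilon}$. Let $\mathcal A$ be an algorithm with finitely many outputs that takes $n$ samples and is $(\epsilon_0,\delta_0)$-DP under replacement of one sample. For every $\delta\in(0,1/2)$, a one-upload protocol with $O(\log(1/(\delta\eta)))$ clients simulates $\mathcal A$ with error $\eta+O(n\delta_0)$. This protocol is $(\epsilon,\delta)$-private under replacement. Each client uses $O(n(2e^{\epsilon_0})^n/\eta^2)$ samples.*

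*(b) Suppose $p\ge1-e^{-\epsilon}$. Consider any one-upload protocol with $K$ clients and $m$ samples per client that is $(\epsilon,\delta)$-private under zero-out adjacency. A local protocol with $O(K+\log(1/\eta))$ clients and the same dropout probability simulates it with error $\eta+2K\delta$. This local protocol is $(\epsilon,0)$-private under replacement. Each client uses $O(mK2^K/\eta^2)$ samples.*

**Proof.** See Appendix D.

**Remark 3.** The gap between the two regimes is unbounded. The unit ball of $\mathbb R^d$ contains $2^d$ points at mutual distance at least $1/2$. Apply (6) with $\beta=1$ to the point masses at these points. If $p\ge1-e^{-\epsilon}$ and $K\delta\le1/6$, then estimating a mean to error below $1/4$ with probability $2/3$ requires $K\ge d-2$, however much data each client has. If $p<1-e^{-\epsilon}$, apply part (a) to a discretized Gaussian mechanism. Then $O(\log(1/\delta))$ clients with enough data reach any accuracy on any finite subset of the ball, in any dimension.

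### 5.4. Aggregation without a clipping bound

Fix $d$. For an integer $R\ge1$, let $\mathcal X_R=\{0\}\cup\{x\in\mathbb R^d:1\le\|x\|\le2^R\}$. Call a relative error $\alpha$ *attainable* if, for all sufficiently large $K$ and **every** $R$, some $(\epsilon,\delta_K)$-private protocol has an output $Y$ with

$$\Pr\Bigl[\bigl\|Y-\tfrac1K\textstyle\sum_kx_k\bigr\|\le\alpha\max_k\|x_k\|\Bigr]\ge\frac23\qquad\text{for all }x\in\mathcal X_R^K.\tag{7}$$

**Theorem 4.** *Under Assumption 2, for fixed $d$ and either adjacency relation, the infimum of the attainable relative errors is $\min\{1,\beta^*\}$.*

**Proof.** See Appendix E.

**Remark 4.** Independent zero-mean noise proportional to each update gives relative error $O(K^{-1/2})$ at every scale. This is the cancellation on which [1] relies. Theorem 4 shows that no DP scheme in our model shares this property at any positive dropout rate. The lower bound takes $R$ exponential in $K$, so it concerns schemes that are truly scale-free. The bound in Remark 3 already applies when the dimension slightly exceeds the number of clients.

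## 6. Numerical values

Table 1 evaluates (1) over the range of dropout probabilities tested in [1]. The entries are asymptotic thresholds and are not experimental results.

**Table 1.** The critical budget $\log\frac1{1-p}$ and the threshold $\beta^*$.

| $p$ | Critical budget | $\beta^*$ at $\epsilon=0.5$ | $\beta^*$ at $\epsilon=1$ | $\beta^*$ at $\epsilon=2$ |
|---|---|---|---|---|
| 0.1 | 0.105 | 0.171 | 0.065 | 0.017 |
| 0.2 | 0.223 | 0.385 | 0.145 | 0.039 |
| 0.3 | 0.357 | 0.661 | 0.249 | 0.067 |
| 0.4 | 0.511 | 1.028 | 0.388 | 0.104 |

At $p=0.4$ and $\epsilon=0.5$, even unanimous clients can deliver at most about one bit each. At the same dropout rate and $\epsilon=1$, a value shared by $39\%$ of the clients can have any length.

## 7. Conclusion and future work

Correlated keys let one-upload protocols use the $\delta$ of approximate DP as a curator does, to release shared values of any length. Dropouts remove this ability exactly when $(1-p)(1+\beta(e^\epsilon-1))\le1$. The same condition gives the transition from central to local behavior and the error of aggregation without a clipping bound.

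Three questions remain open. The selection rule in Lemma 1 need not be efficient, so our lower bounds do not cover computational DP. We have not determined the exact finite capacity under replacement adjacency. Finally, we do not know whether the short messages of Algorithm 2 can be combined with the collusion resistance of Algorithm 1.

## Appendix A. Proof of Lemma 1

We process the clients in order and mark each one *dropped*, *null* or *real*. The state after $k$ steps consists of the first $k$ marks, $M_0$, and the messages of all clients not marked dropped. No message is ever changed.

Define an ideal law $\mathcal I_k$ for this state as follows. The marks are independent, with respective probabilities $p$, $(1-p)(1-\beta)$ and $(1-p)\beta$. Given the marks, the messages come from an execution in which each client $j$ marked real holds $x_j$ and every other client holds $0$.

The initial state has law $\mathcal I_0$. The surviving messages do not depend on the inputs of dropped clients. Hence, under $\mathcal I_K$, the pair $(S,M_S)$ has law $\mathrm{View}_\beta(x)$.

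**A bounded likelihood ratio.** Fix $k$ and the first $k-1$ marks. Write the remaining messages as $(W,M_k)$. Let $P_0$ be their conditional law under $\mathcal I_{k-1}$, and let $P_1$ be their law when client $k$ holds $x_k$ instead. Both laws have the same $W$-marginal, and they satisfy (2) in both directions. We construct a function $L(W,M_k)$ with

$$e^{-\epsilon}\le L\le e^\epsilon,\qquad\mathbb E_{P_0}[L\mid W]=1,\qquad\mathrm{TV}(P_1,LP_0)\le2\delta.\tag{A.1}$$

Take the density with respect to $P_0$ of the absolutely continuous part of $P_1$, and clip it to $[e^{-\epsilon},e^\epsilon]$. Call the result $L_1$. The norm $\|P_1-L_1P_0\|_1$ is the total mass of $(P_1-e^\epsilon P_0)_+$ and $(e^{-\epsilon}P_0-P_1)_+$. It is at most $2\delta$ by (2).

Let $\bar L=\mathbb E_{P_0}[L_1\mid W]$. Passing to $W$-marginals gives $\mathbb E_{P_0}|\bar L-1|\le2\delta$. Where $\bar L<1$, let $L$ be the convex combination of $L_1$ and $e^\epsilon$, with weight depending on $W$, that has conditional mean one. Where $\bar L\ge1$, use $e^{-\epsilon}$ in place of $e^\epsilon$. Given $W$, the difference $L-L_1$ has constant sign. Thus $\mathbb E_{P_0}|L-L_1|=\mathbb E_{P_0}|\bar L-1|\le2\delta$, and (A.1) follows.

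**One step.** Mark client $k$ real with probability $(1-p)\beta L$, null with probability $(1-p)(1-\beta)$, and dropped otherwise. The probability of keeping the message is

$$q_k=(1-p)(1-\beta+\beta L)\in[q_-,q_+]\subseteq[0,1],$$

so the rule is well defined. Apply it to messages with law $P_0$.

- The mark real leaves $(W,M_k)$ with measure $(1-p)\beta LP_0$.
- The mark null leaves $(W,M_k)$ with measure $(1-p)(1-\beta)P_0$.
- The mark dropped leaves $W$ with $p$ times its original law, because $\mathbb E_{P_0}[1-q_k\mid W]=p$.

By (A.1), the step maps $\mathcal I_{k-1}$ to a law within $2\delta$ of $\mathcal I_k$. Markov kernels do not increase total variation. By induction, the state after $k$ steps is within $2k\delta$ of $\mathcal I_k$. Let $\pi_x(\cdot\mid M)$ be the conditional law of the set of kept clients. This proves (i).

**Relative entropy.** The conditional probability that $k\in S$, given $M$ and $S\cap[k-1]$, is the conditional mean of $q_k$. The chain rule and convexity therefore bound the left side of (ii) by $\sum_k\mathbb E\,\mathrm{kl}(q_k\|1-p)$.

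Under $\mathcal I_{k-1}$, the variable $L$ has mean one and lies in $[e^{-\epsilon},e^\epsilon]$. Among such variables, the mean of a convex function is largest when $L=e^\epsilon$ with probability $1/(1+e^\epsilon)$ and $L=e^{-\epsilon}$ otherwise. This gives the bound $C(\beta)$ under $\mathcal I_{k-1}$. Since $\mathrm{kl}(\cdot\|1-p)$ is bounded, passing to the actual state adds $O(K\delta)$. This proves (ii).

Finally, (i) gives

$$\mathrm{View}_\beta(x^i)(E_i)\le\Pr[\exists s\subseteq[K]:(s,M_s)\in E_i]+2K\delta.$$

The law of $M$ on the right is the same for all $i$. For each $M$, at most $J2^K$ of these events occur. Summing over $i$ proves (6). □

## Appendix B. Proof of Theorem 1

We may assume that the server never lists more than $K$ values, since a longer list is always a failure. Let $N=|\mathcal X|-1$.

**Converse for $\beta<\beta^*$.** If $\beta<1$, choose $\beta'\in(\beta,\min\{1,\beta^*\})$. If $\beta=1$, put $\beta'=1$.

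Let $V$ be a uniform nonnull value. Generate $M$ independently of $V$ with all inputs null. Draw $S$ by Lemma 1 with parameter $\beta'$ and $x=(V,\dots,V)$.

Under $\mathrm{View}_{\beta'}(x)$, at least $\beta K$ clients hold $V$ with probability $1-o(1)$. By Lemma 1(i), the list computed from $(S,M_S)$ contains $V$ with probability $1-o(1)$. Fano's inequality for lists gives

$$(1-o(1))\log N\le I(V;M,S)+\log(2K).$$

Since $M$ is independent of $V$, Lemma 1(ii) gives

$$I(V;M,S)=I(V;S\mid M)\le\mathbb E\,\mathrm{KL}\bigl(\pi_x(\cdot\mid M)\|\mathrm{Bern}(1-p)^K\bigr)\le K(C(\beta')+o(1)).$$

Every achievable rate is thus at most $C(\beta')$. By continuity, it is at most $C(\beta)$.

**Converse for $\beta=\beta^*$.** A $\mathrm{Bin}(K,\beta)$ variable is at least $\beta K$ with probability at least $1/2-o(1)$. Apply (6) to the constant input vectors, with $E_v$ the event that $v$ is listed and $J=K$. This gives $N=O(K2^K)$.

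**Privacy of Algorithm 1.** We use the following fact here and in Appendix C. Suppose that two laws satisfy (2) with $\delta=0$, and each is changed by at most $\gamma$ in total variation. Then the new laws satisfy (2) with $\delta=(1+e^\epsilon)\gamma$.

Changing $x_k$ between $0$ and $v$ affects only column $v$, and the columns are independent. Without the filter, the change turns one independent $\mathrm{Bern}(a)$ bit into a $\mathrm{Bern}(1-a)$ bit. This is $(\epsilon,0)$-private even given all other keys. By Hoeffding's inequality, the filter changes the law of the column by at most $2e^{-2\eta^2K}$. Assumption 2 then gives $(\epsilon,\delta_K)$-privacy for large $K$.

**Values that must be listed.** Suppose that $fK\ge\beta K$ clients hold $v$. Note that $a(e^\epsilon-1)=(1-a)(1-e^{-\epsilon})=1-2a$. Without the filter, the expected numbers of surviving ones and zeros in column $v$ are

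$$(1-p)(a+f(1-2a))K\ge aq_+K,\qquad(1-p)(1-a-f(1-2a))K\le(1-a)q_-K.$$

By Hoeffding's inequality, $v$ is listed with probability $1-e^{-\Omega(K)}$, with or without the filter. There are at most $1/\beta$ such values.

**Values that nobody holds.** The column of such a value has between $(a-\eta)K$ and $(a+\eta)K$ ones.

If $\beta>\beta^*$, then $q_+>1$, and we choose $\eta$ with $aq_+-\eta>a+\eta$. No unheld value is ever listed, whatever the alphabet size.

If $\beta<\beta^*$, condition on the column. The numbers of surviving ones and zeros are independent binomials. For the value to be listed, a fraction at least $(aq_+-\eta)/(a+\eta)$ of the ones must survive. A fraction at most $((1-a)q_-+\eta)/(1-a-\eta)$ of the zeros may survive. Since $q_-<1-p<q_+<1$, the Chernoff bound shows that this has probability at most

$$\exp\bigl(-K\bigl[a\,\mathrm{kl}(q_+\|1-p)+(1-a)\,\mathrm{kl}(q_-\|1-p)-\Delta(\eta)\bigr]\bigr)=e^{-K(C(\beta)-\Delta(\eta))},$$

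where $\Delta(\eta)\to0$ as $\eta\to0$. A union bound over $\mathcal X$ shows that every rate below $C(\beta)$ is achievable. □

## Appendix C. Proof of Theorem 2

Fix the inputs $x$. Call a value *frequent* if at least $\zeta K$ clients hold it. Put

$$V(v)=T(v)\cup\{k\in A:x_k=v\}.$$

The events $k\in V(v)$ are independent across clients and have probabilities $(1-\lambda)a+\lambda\mathbf 1\{x_k=v\}$.

Let $G$ be the event that $|T(v)|\le t$ for every held value and $|V(v)|\le t$ for every held value that is not frequent. Each of these counts has mean at most $(1+\zeta\kappa)aK=\tau aK-\zeta\lambda K$. Hoeffding's inequality gives

$$\Pr[G^c]\le2Ke^{-2\zeta^2\lambda^2K}.\tag{C.1}$$

**The law of the messages.** Say that $m\in\mathbb M^K$ *fits* $v$ if some polynomial of degree at most $t$ takes the value $\phi(v)$ at $0$ and the value $m_k$ at every $k\in V(v)$.

Condition on a choice of $A$ and the sets $T(v)$ for which $G$ holds. We claim that $M$ is uniform among the vectors that fit every held value.

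The decoy messages are uniform. Given them, the blocks of active messages belonging to different values are independent. The block for $v$ is an affine image of a uniform polynomial, so it is uniform among the choices that fit $v$. These choices form an affine space. It is nonempty because $|T(v)|\le t$, and its dimension does not depend on the decoy messages. All fitting vectors therefore have the same probability, which proves the claim.

If $|V(v)|\le t$, then every vector fits $v$. On $G$, only frequent values impose constraints. Each constraint depends on the set $V(v)$ and not on which of its members are active.

**Privacy.** Let $x$ and $x'$ differ in entry $k$. Let $\mathcal H$ be the set of values that are frequent in at least one of them. Then $|\mathcal H|\le g$. For $K\ge2/\zeta$, every value in $\mathcal H$ is held under both input vectors.

Consider the procedure that receives $(V(v))_{v\in\mathcal H}$ and outputs a uniform vector fitting every $v\in\mathcal H$, or a fixed vector if there is none. This procedure is the same for $x$ and $x'$. By the claim, in both cases its output is within the total variation bound (C.1) of $M$.

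View $(V(v))_{v\in\mathcal H}$ as a binary matrix with one row per client. The rows are independent, and only the law of row $k$ differs between $x$ and $x'$. With probability $1-\lambda$, this row consists of independent $\mathrm{Bern}(a)$ bits. With probability $\lambda$, it is the indicator vector of the client's input, which is zero if the input is outside $\mathcal H$.

Every row with at most one nonzero entry has probability at least $a(1-a)^g$ under the Bernoulli law. By (4), the likelihood ratio is therefore at most

$$1+\frac{\lambda}{(1-\lambda)a(1-a)^g}\le e^\epsilon.$$

The fact stated in Appendix B and (C.1) now prove (i).

**Recovery.** Condition again on a choice of $A$ and the sets $T(v)$ for which $G$ holds. Let $\mathcal P$ be the space of polynomials over $\mathbb F$ of degree at most $t$ that vanish at $0$. Let $\mathcal C\subseteq\mathbb F^K$ consist of the vectors that, for each frequent $v$, agree on $V(v)$ with some member of $\mathcal P$.

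The tag of every $\phi(v)$ is zero. By the claim, the $2K$ tag coordinates of $M$ are independent uniform elements of $\mathcal C$. They span $\mathcal C$ except with probability $|\mathbb F|^{-K}$, by a union bound over the nonzero linear functionals on $\mathcal C$. Suppose that they do. Then $\mathcal Y$ consists of the vectors in $\mathcal C^\perp$ that are supported on $S$.

The dual of an intersection of subspaces is the sum of their duals. Thus $\mathcal C^\perp=\sum_{v\text{ frequent}}\mathcal D_v$, where $\mathcal D_v$ consists of the vectors $y$ supported on $V(v)$ with $\sum_ky_kf(k)=0$ for all $f\in\mathcal P$. For $y\in\mathcal D_v$, apply this identity to each coordinate of $F_v-\phi(v)$. It gives $\sum_ky_kM_k=(\sum_ky_k)\phi(v)$. Every $y\in\mathcal Y$ therefore satisfies

$$\sum_ky_kM_k=\sum_{v\text{ frequent}}c_v(y)\,\phi(v).\tag{C.2}$$

There are at most $g$ terms on the right. Any $2g$ distinct vectors $\phi(v)$ are linearly independent, by the Vandermonde determinant. Hence (C.2) is the only representation with at most $g$ terms, and each $c_v$ is linear in $y$. In particular, the server lists only frequent values.

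Now let at least $\beta K$ clients hold $v$. By (4), the mean of $|V(v)\cap S|$ exceeds $\tau aK$ by $\Omega(K)$. So $|V(v)\cap S|\ge t+1$ except with unconditional probability $e^{-\Omega(K)}$.

When this holds, take the Lagrange coefficients for evaluation at $0$ from $t+1$ points of $V(v)\cap S$. They form a vector $y\in\mathcal Y\cap\mathcal D_v$ with $c_v(y)=1$. By linearity, $c_v$ is nonzero on some basis vector of $\mathcal Y$, so $v$ is listed. A union bound over the failure events proves (ii).

**Efficiency.** A message has $2g$ elements of $\mathbb L$ and $2K$ elements of $\mathbb F$, which is $O(\ell+K\log K)$ bits.

Given $A$ and the $U_k$, the pair $(T(v),F_v)$ can be computed from polynomially many uniform bits. Generate these bits as a $K$-wise independent function of $v$, using a random polynomial of degree less than $K$ over a sufficiently large binary field. At most $K$ values are held, so the law of $M$ is unchanged for every input vector. The key now has polynomial length.

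The server finds $\mathcal Y$ by Gaussian elimination. The first $2g$ coordinates of (C.2) are the power sums $\sum_vc_vv^j$ for $0\le j<2g$. From these, the Berlekamp–Massey algorithm [23] computes $\prod_{v:c_v\ne0}(z-v)$. Its roots can be found in expected polynomial time. This proves (iii). The use of linear dependencies among the tags adapts an idea from the decoding of interleaved codes [22]. □

## Appendix D. Proof of Theorem 3

We use correlated sampling [24]. For any finite set, there are a public random variable $\xi$ and a map $Y(P,\xi)$ such that, for all distributions $P,P'$ on that set,

$$Y(P,\xi)\sim P,\qquad\Pr[Y(P,\xi)\ne Y(P',\xi)]\le\|P-P'\|_1.\tag{D.1}$$

**Part (a).** Let $z\sim Q^n$, let $P_z$ be the law of $\mathcal A(z)$ given $z$, and put $P_Q=\mathbb E P_z$. Let $P^j$ be the law of the output given $z_1,\dots,z_j$.

Averaging the DP inequality gives $P^j(E)\le e^{\epsilon_0}P^{j-1}(E)+\delta_0$ for every $E$. Taking $E=\{y:P^j(y)>2e^{\epsilon_0}P^{j-1}(y)\}$ yields $P^j(E)\le2\delta_0$. Put $B=(2e^{\epsilon_0})^n$. A union bound over $j$ gives

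$$\Pr_{z,\ y\sim P_z}[P_z(y)>BP_Q(y)]\le2n\delta_0.\tag{D.2}$$

Each client splits its data into $N$ batches of size $n$ and computes the average $\hat P$ of the corresponding distributions $P_z$. Write $P_z=P_z'+P_z''$, where $P_z'$ is the restriction to those $y$ with $P_z(y)\le BP_Q(y)$. Then $\mathbb E[P_z'(y)^2]\le BP_Q(y)^2$. By (D.2), $P_z''$ has expected mass at most $2n\delta_0$. Hence

$$\mathbb E\|\hat P-P_Q\|_1\le\sum_y\sqrt{BP_Q(y)^2/N}+4n\delta_0=\sqrt{B/N}+4n\delta_0.$$

Since $\beta^*<1$, we can fix $\beta\in(\beta^*,1)$. Let $\omega=\min\{1-\beta,\zeta\}$, with $\zeta$ from Theorem 2. The clients run Algorithm 2 on the values $Y(\hat P,\xi)$, and the server outputs the first listed value, or a fixed value if the list is empty. Given $\xi$, each client's value depends only on its own dataset. Privacy follows from Theorem 2(i).

Let $Y^*=Y(P_Q,\xi)$, which has the output law of $\mathcal A$. By (D.1) and Markov's inequality, fewer than $\omega K$ clients differ from $Y^*$, except with probability $(\sqrt{B/N}+4n\delta_0)/\omega$. In that case the list is exactly $\{Y^*\}$, except with probability $e^{-cK}$. Taking $N=\lceil4B/(\omega\eta)^2\rceil$ and a suitable $K=O(\log(1/(\delta\eta)))$ proves (a).

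**Part (b).** Here $\beta^*\ge1$, so Lemma 1 applies with $\beta=1$. Run the given protocol on null inputs, and publish its messages $M$ as public randomness. Define

$$\pi_Q=\mathbb E_x\,\pi_x(\cdot\mid M),$$

where $x$ consists of $K$ independent datasets of size $m$ from $Q$. Let $S^*=Y(\pi_Q,\xi)$. By Lemma 1(i), the law of $(S^*,M_{S^*})$ is within $2K\delta$ of the server's view in the given protocol. It remains to communicate $S^*$.

Take $K'$ new clients. Client $i$ uses its data to form $N$ independent copies of $x$, and averages the distributions $\pi_x(\cdot\mid M)$ to obtain $\hat\pi_i$. Since $\pi_x(s\mid M)\in[0,1]$,

$$\mathbb E\bigl[\|\hat\pi_i-\pi_Q\|_1\mid M\bigr]\le\sum_s\sqrt{\pi_Q(s)/N}\le\sqrt{2^K/N}.$$

Put $\hat S_i=Y(\hat\pi_i,\xi)$ and $N=\lceil400\cdot2^K/\eta^2\rceil$. By (D.1) and Markov's inequality, at least $0.9K'$ clients have $\hat S_i=S^*$, except with probability $\eta/2$.

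Let $h_i(s)$, for $i\in[K']$ and $s\subseteq[K]$, be independent public uniform signs. Client $i$ uploads $Z_i=h_i(\hat S_i)$ with probability $e^\epsilon/(1+e^\epsilon)$, and the opposite sign otherwise. This is a local $(\epsilon,0)$-private protocol.

The server gives each $s$ the score $\sum_iZ_ih_i(s)$, summed over the surviving clients. Given all the $\hat S_i$, this is a sum of $K'$ independent terms in $[-1,1]$, with mean

$$(1-p)\tanh(\epsilon/2)\,\bigl|\{i:\hat S_i=s\}\bigr|.$$

When $0.9K'$ clients agree on $S^*$, its mean score exceeds every other mean score by $\Omega(K')$. Apply Hoeffding's inequality and a union bound over the $2^K$ sets. For a suitable $K'=O(K+\log(1/\eta))$, the set $S^*$ has the highest score except with probability $\eta/2$. The server applies the original decoder to the highest-scoring set $s$ and the public messages $M_s$. This proves (b). □

## Appendix E. Proof of Theorem 4

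**Lower bound.** Put $\beta=\min\{1,\beta^*\}$, and suppose that some $\alpha<\beta$ is attainable under zero-out adjacency. Fix $\alpha'\in(\alpha,\beta)$ and a unit vector $u$. For $j=0,\dots,R$, let $x^j=(2^ju,\dots,2^ju)$.

Under $\mathrm{View}_\beta(x^j)$, the fraction of nonnull inputs is at least $\alpha'$ with probability $1-o(1)$, uniformly in $j$ and $R$. By (7), the event

$$E_j=\bigl\{(\alpha'-\alpha)2^j\le\langle Y,u\rangle\le2^{j+1}\bigr\}$$

has probability at least $2/3-o(1)$. Every output lies in at most $J=1+\log_2(2/(\alpha'-\alpha))$ of these events. Inequality (6) gives

$$\frac23-o(1)\le\frac{J2^K}{R+1}+2K\delta_K.$$

Fixing a large $K$ and letting $R\to\infty$ gives a contradiction.

**Upper bound.** The output $0$ attains $\alpha=1$, so let $\beta^*<\alpha<1$. Choose $\epsilon'<\epsilon$ and $\beta<\alpha$ such that $\beta$ exceeds the threshold (1) computed with $\epsilon'$. Choose an integer $w\ge1$ with $2^{-w}<(\alpha-\beta)/2$. Constants in this proof may also depend on $d$ and $\alpha$, but not on $R$.

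Draw a public shift $s$ uniformly from $[0,10w)$ and put $B_j=2^{s+10wj}$. The *label* $j_k$ of a nonzero update $x_k$ is defined by $B_{j_k-1}<\|x_k\|\le B_{j_k}$. These labels lie in $\{0,\dots,R\}$. Zero updates have a separate label $\perp$. Let $h_k(j)$ be independent public uniform signs.

Client $k$ uploads two items. The first is the message of Algorithm 2 for its label, with parameters $\epsilon'$ and $\beta$. The second is

$$Z_k=h_k(j_k)\,x_k/B_{j_k}+\nu_k,$$

where the first term is zero if $x_k=0$. The coordinates of $\nu_k$ are independent Laplace variables of scale $2\sqrt d/(\epsilon-\epsilon')$. The first term has $\ell_1$-sensitivity at most $2\sqrt d$, so the second item is $(\epsilon-\epsilon',0)$-private. By basic composition [3] and Assumption 2, the protocol is $(\epsilon,\delta_K)$-private under replacement for large $K$.

The server takes the largest listed label $j\ne\perp$ and outputs

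$$Y_j=\frac{B_j}{(1-p)K}\sum_{k\in S}h_k(j)Z_k.$$

If there is no such label, it outputs $0$. By Theorem 2(ii), the output is exact with probability $1-o(1)$ when all updates are zero.

Otherwise, let $\Lambda=\max_k\|x_k\|$, and let $j^*$ be the largest label that is held. The following three events hold together with probability at least $9/10-o(1)$.

1. The list satisfies Theorem 2(ii).
2. No $B_j$ lies in $[2^{-w}\Lambda,\Lambda)$. This has probability $9/10$. It implies that every update with a label below $j^*$ has norm less than $2^{-w}\Lambda$.
3. For all $0\le j\le j^*$, we have $\|Y_j-\mu_j\|\le K^{-1/4}\Lambda$, where $\mu_j=\frac1K\sum_{k:j_k=j}x_k$.

To verify the third event, condition on $s$. The vector $Y_j$ is a sum of independent terms with total mean $\mu_j$, and $\mathbb E\|Y_j-\mu_j\|=O(B_j/\sqrt K)$. Moreover, $\sum_{j\le j^*}B_j\le2^{10w+1}\Lambda$. Markov's inequality, applied to the sum of the errors, bounds the failure probability by $O(K^{-1/4})$.

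Suppose that the three events hold. If $j^*$ is listed, the server outputs $Y_{j^*}$, and its error is at most $(2^{-w}+K^{-1/4})\Lambda$. If $j^*$ is not listed, then fewer than $\beta K$ clients have that label, and the error is at most $(\beta+2^{-w}+K^{-1/4})\Lambda$. For large $K$, both bounds are below $\alpha\Lambda$, uniformly in $R$. □

## References

[1] Liu T, Hu X, Xu H, Shu T, Nguyen DN. High-accuracy low-cost privacy-preserving federated learning in IoT systems via adaptive perturbation. J Inf Secur Appl 2022;70:103309.

[2] McMahan B, Moore E, Ramage D, Hampson S, Agüera y Arcas B. Communication-efficient learning of deep networks from decentralized data. In: AISTATS. 2017.

[3] Dwork C, Roth A. The algorithmic foundations of differential privacy. Found Trends Theor Comput Sci 2014;9(3–4):211–407.

[4] Bonawitz K, Ivanov V, Kreuter B, Marcedone A, McMahan HB, Patel S, et al. Practical secure aggregation for privacy-preserving machine learning. In: ACM CCS. 2017.

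[5] Chan THH, Shi E, Song D. Privacy-preserving stream aggregation with fault tolerance. In: Financial Cryptography and Data Security. 2012.

[6] Vithana S, Cadambe VR, Calmon FP, Jeong H. Correlated privacy mechanisms for differentially private distributed mean estimation. 2024, arXiv:2407.03289.

[7] Pathegama M, Avasarala S, Cadambe VR, Ziani J. Local differential privacy with correlated noise achieves central-DP optimal cost. 2026, arXiv:2605.30476.

[8] Davidson A, Snyder P, Quirk EB, Genereux J, Livshits B, Haddadi H. STAR: Secret sharing for private threshold aggregation reporting. In: ACM CCS. 2022.

[9] Shamir A. How to share a secret. Commun ACM 1979;22(11):612–3.

[10] Beimel A, Ishai Y, Kushilevitz E. Ad hoc PSM protocols: Secure computation without coordination. In: EUROCRYPT. 2017. (A cryptographic counterpart of the model in Section 2.1.)

[11] Korolova A, Kenthapadi K, Mishra N, Ntoulas A. Releasing search queries and clicks privately. In: WWW. 2009.

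[12] Bassily R, Smith A. Local, private, efficient protocols for succinct histograms. In: STOC. 2015.

[13] Bun M, Nelson J, Stemmer U. Heavy hitters and the structure of local privacy. In: PODS. 2018.

[14] Kasiviswanathan SP, Lee HK, Nissim K, Raskhodnikova S, Smith A. What can we learn privately? SIAM J Comput 2011;40(3):793–826.

[15] Ghazi B, Kumar R, Manurangsi P. User-level differentially private learning via correlated sampling. In: NeurIPS. 2021.

[16] Bun M, Gaboardi M, Hopkins M, Impagliazzo R, Lei R, Pitassi T, et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In: STOC. 2023.

[17] Rogers R, Roth A, Smith A, Thakkar O. Max-information, differential privacy, and post-selection hypothesis testing. In: FOCS. 2016.

[18] Andrew G, Thakkar O, McMahan HB, Ramaswamy S. Differentially private learning with adaptive clipping. In: NeurIPS. 2021.

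[19] Hendrikx H, Mangold P, Bellet A. The relative Gaussian mechanism and its application to private gradient descent. In: AISTATS. 2024.

[20] Karwa V, Vadhan S. Finite sample differentially private confidence intervals. In: ITCS. 2018.

[21] Erlingsson Ú, Pihur V, Korolova A. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. In: ACM CCS. 2014.

[22] Metzner JJ, Kapturowski EJ. A general decoding technique applicable to replicated file disagreement location and concatenated code decoding. IEEE Trans Inf Theory 1990;36(4):911–7.

[23] Massey JL. Shift-register synthesis and BCH decoding. IEEE Trans Inf Theory 1969;15(1):122–7.

[24] Holenstein T. Parallel repetition: Simplification and the no-signaling case. Theory Comput 2009;5:141–72.
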